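\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\err}{\textup{err}}
\newcommand{\TCT}{\texttt{\textup{TCT}}\xspace}
\newcommand{\TCTbase}{\texttt{\textup{TCTbase}}\xspace}
\newcommand{\TBatch}{\texttt{\textup{TBatch}}\xspace}
\newcommand{\Tt}{T_{\mathtt{TCTbase}}}
\newcommand{\Tb}{T_{\mathtt{TBatch}}}

\title{A Pigeonhole Proof of the Almost Exponential Speedup in Time-Constrained Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that labeled examples are plentiful and training time is scarce. How much do we gain by feeding a learner its own mistakes? For threshold functions on the line, the speedup theorem of Filho, Laber, Lazera and Molinaro says that their teacher \TCTbase achieves in time $2^{O(\sqrt{\log T})}$ what a batch of random examples achieves in time $T$. Their proof follows the weights of a random interval and uses martingale concentration.

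We prove the theorem with one union bound and the pigeonhole principle, for every distribution and every empirical risk minimizer. We use the stopping rule that those authors propose, which ends the run at the first accurate hypothesis. They present this rule as optional, but we show that the theorem is false without it.
\end{abstract}

\section{Introduction}

When a dataset is too large to be processed within a time limit, a teacher has to decide which examples the learner gets to see. Filho, Laber, Lazera and Molinaro \cite{FLLM} call this the Time Constrained Learning task. Their teacher \TCT doubles the training set in each round, and reserves a fraction $\alpha$ of the new examples for points that the current model gets wrong.

They analyze a simplified teacher, \TCTbase, against the teacher \TBatch, which spends all of its time on one random sample. Their main theoretical result \cite[Theorem 2]{FLLM} is that \TCTbase learns thresholds almost exponentially faster. The proof tracks the mass of the uncertainty interval on each side of the target. It controls the number of unproductive rounds with Freedman's inequality \cite{Freedman}, and then multiplies shrinking factors over a random set of rounds. This suggests a question:
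\begin{center}
{\em Can the speedup be proved without tracking the uncertainty interval?}
\end{center}

\subsection{Our contributions.}

We show that it can. Before the algorithm starts, we split the hypotheses of error above $\e$ into $2r$ groups, where $r\approx\sqrt{\log(1/\e)}$. Whenever the learner proposes a member of a group, each wrong example refutes \emph{the entire group} with probability at least $2^{-r}$. After about $r$ rounds the batches are so large that no group is proposed twice, and $2r$ rounds later none is left.

This argument (Claim \ref{claim:groups}) replaces the two weight processes, the martingale and its variance estimate, and the product over rounds. The lower bound for \TBatch, which \cite{FLLM} takes from the literature, follows from a short count. Thus the proof uses no outside results. It covers all $\e,\delta\in(0,1)$ and also recovers, with explicit constants, the running time bound derived in \cite[Appendix B.3]{FLLM}.

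One point in the statement needs care. The pseudo-code in \cite{FLLM} returns the last hypothesis found. The text following it proposes stopping once the error is at most $\e$, and the theorem is asserted for both versions. \emph{We prove it for the version that stops.} The other version finds an accurate hypothesis just as quickly, but may later abandon it. Proposition \ref{prop:last} shows that for that version the statement is false, whichever empirical risk minimizer is used, and that it becomes true if the time limit may depend on the instance.

\subsection{Related work.}

The closest work is \cite{FLLM} itself, and we know of no other proof of its speedup theorem. All of our comments on it refer to the arXiv version. From its Claim 1 we keep the idea that a large batch of wrong examples hits the part of the error region nearest to the target. The underlying estimate is the one in the classical PAC analysis of rectangles \cite{BEHW}.

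The other ingredients are also familiar. Hypotheses are grouped by their error in the shell bounds of \cite{HKST}. Rounds are traded against sample size in multi-pass selection \cite{MP}. Our lower bound for \TBatch is the standard count of labelings, as in \cite{BI}. What we add is the observation that one fixed partition accounts for the whole adaptive process.

Wrong examples drawn from the data distribution are also studied under the name of random counterexamples \cite{AD,BLMMN}. G{\l}uch and Urbanke \cite{GU} use them to learn any class of VC dimension $d$ from $O(d\cdot\mathrm{polylog}(1/\e))$ examples. The upper bounds in these works rely on choosing the proposed hypotheses carefully, so they do not apply to a black-box learner.

\section{Teachers for the Time Constrained Learning task}
\label{sec:teachers}

The hypotheses are the threshold functions: the one with threshold $v\in\R$ labels $x$ with $+1$ if $x\ge v$ and with $-1$ otherwise. A (realizable) \emph{instance} is a distribution $\mu$ on $\R$ together with a target threshold $v^*$ that supplies the labels. The \emph{error region} of a hypothesis $h$ with threshold $v$ is $[v,v^*)$ if $v<v^*$ and $[v^*,v)$ otherwise, and $\err(h)$ is its $\mu$-mass. We write $\log$ for $\log_2$.

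We work under the four assumptions of \cite{FLLM}:
\begin{itemize}
\item[(i)] Independent labeled examples from $\mu$ are in unlimited supply.
\item[(ii)] Training on $m$ examples takes time $m^kf(m)$, for a positive integer $k$ and a non-decreasing sublinear $f$. We take $f(1)=1$ as the unit of time, so that $1\le f(m)\le m$.
\item[(iii)] The learner is an empirical risk minimizer (ERM), possibly randomized. In particular, its output makes no mistakes on the training set.
\item[(iv)] Drawing an example and classifying it with the current hypothesis are free.
\end{itemize}

\TBatch trains the learner once, on the largest random sample that the time limit allows. \TCTbase is given in Algorithm \ref{alg:base}.

\begin{algorithm}[H]
\caption{\TCTbase with the stopping rule of \cite[Section 4]{FLLM} ($\alpha\in(0,1]$; $\e$: target error; $T$: time limit)}
\label{alg:base}
Let $S_0$ consist of one example from $\mu$. In round $i=0,1,2,\dots$:
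\begin{enumerate}
\item Train the learner on $S_i$ to obtain $h_i$. If $\err(h_i)\le\e$, stop and return $h_i$.
\item By rejection sampling, draw $\lceil\alpha2^i\rceil$ independent \emph{wrong examples} from $\mu$ conditioned on the error region of $h_i$. Draw $2^i-\lceil\alpha2^i\rceil$ \emph{unbiased examples} from $\mu$.
\item Add these $2^i$ examples to $S_i$ to form $S_{i+1}$.
\end{enumerate}
If time $T$ runs out first, return the most recent hypothesis.
\end{algorithm}

Two remarks complete the description:
\begin{itemize}
\item Examples are counted with multiplicity, so $|S_i|=2^i$. A teacher that completes no training within its time limit fails.
\item The test in Step 1 does not require knowledge of $\mu$. By (iv) it can be carried out on fresh examples, which changes only the constants (Appendix \ref{app:test}).
\end{itemize}

\section{Theoretical Analysis}
\label{sec:analysis}

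Fix $\e,\delta\in(0,1)$ and a learner. A time limit \emph{suffices} for a teacher on an instance if, with that limit, the teacher returns a hypothesis of error at most $\e$ with probability at least $1-\delta$. Let $\Tb$ and $\Tt$ be the smallest time limits that suffice for the two teachers on all instances.

\medskip
\noindent{\bf The speedup theorem.}
The first inequality below is the conclusion of \cite[Theorem 2]{FLLM}.

\begin{thm}\label{thm:main}
Under assumptions (i)--(iv), there is a constant $c$, depending only on $k,\alpha,\delta$, such that
\begin{equation}\label{eq:main}
\Tt\le 2^{\,c\sqrt{\log \Tb}}.
\end{equation}
Moreover, with $A=\frac{16}{\alpha}\ln\frac2\delta$,
\begin{equation}\label{eq:explicit}
\Tt\le 2\Big(A\cdot 8^{\sqrt{\log(1/\e)}}\Big)^{k+1}.
\end{equation}
\end{thm}

Call a hypothesis \emph{bad} if its error exceeds $\e$, and set
\[
r=\Big\lceil\sqrt{\log(1/\e)}\,\Big\rceil,\qquad
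s=r+\Big\lceil\log\Big(\frac1\alpha\ln\frac2\delta\Big)\Big\rceil .
\]

\begin{claim}\label{claim:groups}
Run \TCTbase on any instance with no time limit, with or without the stopping rule. With probability at least $1-\delta$, at most $2r$ rounds $i\ge s$ produce a bad hypothesis.
\end{claim}

\begin{proof}
Group the bad hypotheses $h$ by the side of $v^*$ on which their threshold lies and by the integer $j$ with
\[
2^{-rj}<\err(h)\le 2^{-r(j-1)}.
\]
Since $2^{-r^2}\le\e$, we have $1\le j\le r$, so there are at most $2r$ groups.

The \emph{core} of a group is the set of points that all of its members misclassify. Their error regions are nested intervals, so by continuity of measure the mass of the core is the infimum of their errors. This is at least $2^{-rj}$. Hence the core carries at least a $2^{-r}$ fraction of the mass of each member's error region.

Say that round $i\ge s$ \emph{misses} if it produces a bad $h_i$ and none of its wrong examples lands in the core of the group of $h_i$. Whatever happened before these examples are drawn, a miss has probability at most
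\[
(1-2^{-r})^{\alpha2^i}\le e^{-\alpha2^{i-r}}\le(\delta/2)^{2^{i-s}}.
\]
These bounds sum to at most $\sum_{t\ge1}(\delta/2)^t\le\delta$.

Once the training set contains a point of a core, the learner can never again return a member of that group. So if no round misses, the bad hypotheses from round $s$ onward lie in distinct groups, and there are at most $2r$ of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Claim \ref{claim:groups}, with probability at least $1-\delta$ the algorithm stops by round $s+2r$. This takes time at most
\[
\sum_{i=0}^{s+2r}2^{i(k+1)}\le2\cdot 2^{(s+2r)(k+1)}.
\]
Since $2^{s+2r}\le A\cdot8^{\sqrt{\log(1/\e)}}$, we obtain \eqref{eq:explicit}.

Now let $m$ be the number of examples that \TBatch uses with time limit $\Tb$, so $1\le m\le\Tb$. Take $\mu$ uniform on $[0,1]$, and pick $v^*$ uniformly from $[0,1]$. Fix the $m$ sample points and the learner's random choices. As $v^*$ varies there are at most $m+1$ labelings, and hence at most $m+1$ outputs. Each output has error at most $\e$ only for $v^*$ in an interval of length $2\e$. Averaging gives
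\begin{equation}\label{eq:lower}
1-\delta\le2\e(m+1)\le4\e\,\Tb .
\end{equation}

If $m=1$, round $0$ of \TCTbase is the same as \TBatch, so $\Tt=\Tb=1$ and \eqref{eq:main} holds. Otherwise $\log\Tb\ge1$, and \eqref{eq:lower} yields $\log\frac1\e\le\log\frac8{1-\delta}\cdot\log\Tb$. Substituting into \eqref{eq:explicit} gives \eqref{eq:main} with
\[
c=1+(k+1)\Big(\log A+3\sqrt{\log\tfrac{8}{1-\delta}}\Big).\qedhere
\]
\end{proof}

\medskip
\noindent{\bf The role of the stopping rule.}
The proof of Theorem \ref{thm:main} is complete, and what follows only explains the form of its statement. Claim \ref{claim:groups} says that bad rounds are few, but not when they occur. A learner may err on the left of $v^*$ for many rounds, seeing only unbiased examples on the right, and then switch sides just before time runs out.

This case is overlooked in \cite[Appendix B.3]{FLLM}. A bad final hypothesis forces the uncertainty interval to have mass above $\e$ on the side where that hypothesis errs, but the argument there applies this bound to both sides. The next result, proved in Appendix \ref{app:last}, shows that the statement itself is affected.

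\begin{prop}\label{prop:last}
Assume (i)--(iv), and remove the stopping rule from \TCTbase. For every learner the following hold.
\begin{itemize}
\item[(a)] On each instance, some time limit of at most $2^{\,c'\sqrt{\log\Tb}}$ suffices, where $c'$ depends only on $k,\alpha,\delta$.
\item[(b)] If $\e\le\frac14$, a time limit that suffices on all instances is at least $\frac{1-\delta}{5\e}$, whereas $\Tb\le\lceil\frac1\e\ln\frac2\delta\rceil^{k+1}$. Hence, for any fixed $c$, inequality \eqref{eq:main} fails for this teacher when $\e$ is small enough.
\end{itemize}
\end{prop}

\section{Concluding Remarks}

The proof shows where the square root comes from. If the errors within a group differ by a factor of up to $2^r$, the teacher needs about $r$ doublings before a batch is likely to hit a core. It then needs about $2\log(1/\e)/r$ rounds to exhaust the groups. The two terms have the same order when $r\approx\sqrt{\log(1/\e)}$.

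The only property of thresholds used in Claim \ref{claim:groups} is that their error regions form two nested families. It would be interesting to know whether a similar count survives label noise, where a single example no longer refutes a group.

\begin{thebibliography}{9}

\bibitem{FLLM}
S.~Filho, E.~Laber, P.~Lazera, and M.~Molinaro.
Time-constrained learning.
arXiv:2202.01913, 2022. Journal version: \emph{Pattern Recognition}, 142:109672, 2023.

\bibitem{Freedman}
D.~A. Freedman.
On tail probabilities for martingales.
\emph{Annals of Probability}, 3(1):100--118, 1975.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem{HKST}
D.~Haussler, M.~Kearns, H.~S. Seung, and N.~Tishby.
Rigorous learning curve bounds from statistical mechanics.
\emph{Machine Learning}, 25:195--236, 1996.

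\bibitem{MP}
J.~I. Munro and M.~S. Paterson.
Selection and sorting with limited storage.
\emph{Theoretical Computer Science}, 12(3):315--323, 1980.

\bibitem{BI}
G.~M. Benedek and A.~Itai.
Learnability with respect to fixed distributions.
\emph{Theoretical Computer Science}, 86(2):377--389, 1991.

\bibitem{AD}
D.~Angluin and T.~Dohrn.
The power of random counterexamples.
In \emph{Algorithmic Learning Theory (ALT)}, 2017.

\bibitem{BLMMN}
M.~Braverman, R.~Livni, Y.~Mansour, S.~Moran, and K.~Nissim.
Learning from equivalence queries, revisited.
arXiv:2604.04535, 2026.

\bibitem{GU}
G.~G{\l}uch and R.~Urbanke.
Adversarial robustness: What fools you makes you stronger.
arXiv:2102.05475, 2021.

\end{thebibliography}

\appendix

\section{Proofs of Sections \ref{sec:teachers} and \ref{sec:analysis}}

\subsection{Testing the error on fresh examples}
\label{app:test}

In round $i$, estimate $\err(h_i)$ on fresh examples that are not added to the training set. Use enough of them that the estimate is within $\e/4$ of the truth except with probability $\delta2^{-i-2}$. Finitely many are enough by Chebyshev's inequality, and they are free by (iv). Stop when the estimate is at most $3\e/4$.

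With probability at least $1-\delta/2$ all estimates are this accurate. In that case the algorithm never stops at a bad hypothesis and never passes over one of error at most $\e/2$. Claim \ref{claim:groups}, applied with $\e/2$ and $\delta/2$, now gives \eqref{eq:explicit} with these parameters. Inequality \eqref{eq:main} follows as before, with a larger $c$.

\subsection{Proof of Proposition \ref{prop:last}}
\label{app:last}

Without the stopping rule, a run ends early only at a hypothesis of error zero. Step 2 then finds no wrong examples, and that hypothesis is returned.

\begin{proof}[Proof of (a)]
Let $s'$ be the value of $s$ with $\delta/2$ in place of $\delta$, and let $N=\lceil4r/\delta\rceil$. By Claim \ref{claim:groups}, the expected number of bad hypotheses in rounds $s',\dots,s'+N-1$ is at most $2r+N\delta/2\le N\delta$. So one of these rounds produces a bad hypothesis with probability at most $\delta$. Take the end of its training as the time limit.

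This limit is at most $2\cdot2^{(s'+N)(k+1)}$, and $s'+N=O_{\alpha,\delta}\big(1+\sqrt{\log(1/\e)}\big)$. The last paragraph of the proof of Theorem \ref{thm:main} turns this into the stated bound.
\end{proof}

For part (b) we use rapidly decreasing masses to make the wrong examples predictable. A similar device appears, for singletons, in \cite[Section 2]{BLMMN}.

\begin{proof}[Proof of (b)]
Let $T$ suffice on all instances, and let $R$ be the last round whose training fits within $T$. The number $R$ does not depend on the instance, and $T\ge2^R$.

We define points $0=x_0<x_1<\dots<x_R$ and training sets $\bar S_0,\dots,\bar S_R$, with all labels $-1$. Start with $\bar S_0=\{x_0\}$. Let $V_i$ be the possibly random threshold that the learner returns on $\bar S_i$. It is a real number, and $V_i>x_i$ by (iii). For $i<R$, choose $x_{i+1}>x_i$ so large that $\Pr(V_i>x_{i+1})\le\e$. Form $\bar S_{i+1}$ by adding to $\bar S_i$ exactly $\lceil\alpha2^i\rceil$ copies of $x_{i+1}$ and $2^i-\lceil\alpha2^i\rceil$ copies of $x_0$. Finally, choose the target $v^*>x_R$ so close to $x_R$ that $\Pr(V_R\le v^*)\le\e$.

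Let $\mu$ put mass $\e^j$ on $x_j$ for $1\le j\le R$, mass $2\e$ on $v^*$, and the remaining mass, which is at least $1-4\e$, on $x_0$.

Except with probability $(R+1)\e$, the learner's random choices give $V_i\le x_{i+1}$ for all $i<R$, and $V_R>v^*$. Fix such choices and run the algorithm on this instance. If $S_i=\bar S_i$ for some $i<R$, the points of the support that $h_i$ misclassifies are exactly $x_{i+1},\dots,x_R$. A wrong example then equals $x_{i+1}$ with probability at least $1-\e$. An unbiased example, including the initial one, equals $x_0$ with probability at least $1-4\e$.

Thus each of the $2^R$ examples of $S_R$ is the first to deviate from $\bar S_R$ with probability at most $4\e$. If none deviates, $h_R$ has threshold $V_R>v^*$ and error $2\e$. Since $T$ suffices,
\[
1-\delta\le(R+1)\e+4\e2^R\le5\e2^R\le5\e T .
\]

It remains to bound $\Tb$. On each side of $v^*$, the bad hypotheses (if any) have nested error regions, whose intersection has mass at least $\e$. A sample of size $m=\lceil\frac1\e\ln\frac2\delta\rceil$ misses one of these intersections with probability at most $2e^{-\e m}\le\delta$. Otherwise the learner cannot return a bad hypothesis. Hence $\Tb\le m^{k+1}$, and the right side of \eqref{eq:main} is $o(1/\e)$ as $\e\to0$.
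\end{proof}

\end{document}
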